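\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{obs}{Remark}[section]
\newtheorem{ass}{Assumption}[section]

\def\U{\mathrm{U}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}

\title{\bf A short proof that a finite system of leaky neurons stops spiking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Duarte and Ost, finitely many neurons spike at a rate which is a non-decreasing function $\varphi$ of their membrane potential. A spike resets the neuron that emits it and excites the others. Between spikes, the potentials are averaged by electrical synapses and damped by leakage. Duarte and Ost proved that, with leakage, there are almost surely finitely many spikes if $\varphi$ vanishes and is differentiable at $0$.

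We give an elementary proof of this theorem, under the weaker condition $\int_0^1\varphi(z)z^{-1}dz<\infty$. By Chebyshev's sum inequality, the expected total potential after the $k$-th spike is bounded in $k$, and Markov's inequality finishes the argument. No martingales, return times or prior non-explosion result are needed. We also shorten the proof of Harris ergodicity without leakage, for non-null initial configurations. This second result assumes that electrical synapses are present, that every neuron excites another, and that $\varphi$ is continuous and positive away from $0$.
\end{abstract}

{\it Key words}: piecewise deterministic Markov process, interacting neurons, extinction, jump chain, Harris ergodicity

{\it AMS Classification}: 60K35, 60J25, 92B20

\section{Introduction}

Can a finite network of excitatory neurons keep itself active forever without outside input? Duarte and Ost \cite{DO} answered this question for a piecewise deterministic Markov process, in the sense of Davis \cite{Davis}, which descends from the models of Galves and L\"ocherbach \cite{GL} and De Masi et al.\ \cite{DGLP}. Each of $N$ neurons carries a potential and spikes at a rate that is non-decreasing in it. At a spike, the neuron loses all its potential and sends fixed amounts to the others ({\it chemical synapses}). The rest of the time, the potentials relax towards their mean ({\it electrical synapses}) and towards zero ({\it leakage}).

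The main theorem of \cite{DO} concerns spiking rates that vanish and are differentiable at zero. It says that any positive leakage eventually silences the network, however strong the synapses are. Its proof, like that of Robert and Touboul \cite{RT} for a model without electrical synapses, works in continuous time. One first excludes explosion, then shows by Dynkin's formula that the process returns to a compact set, and finally makes repeated attempts at silence from the successive return times.

We look at the system only at its spikes. The neuron that spikes is chosen with a bias towards high potentials, so on average its reset destroys at least a fraction $1/N$ of the total potential. The amount it sends to the others is bounded. Hence the total potential after the $k$-th spike has bounded expectation. If infinitely many spikes had positive probability, the probability of exactly $k$ spikes would therefore be bounded below uniformly in $k$, which is absurd.

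Section \ref{model} contains the definitions and statements, and Section \ref{mainproof} the whole proof of the main theorem. Section \ref{ergproof} treats the second result of \cite{DO}, ergodicity without leakage, for systems with electrical synapses. This restriction cannot be dropped. Section \ref{disc} compares our arguments with earlier ones.

\section{Model definition and main results}
\label{model}

Fix $N\ge1$, a leakage rate $\alpha\ge0$, an electrical coupling $\lambda\ge0$, and weights $W_{i\to j}\ge0$ for $1\le i,j\le N$, with $W_{i\to i}=0$. The following assumption is in force throughout.

\begin{ass}
\label{mono}
The spiking rate $\varphi:\R_+\to\R_+$ is non-decreasing.
\end{ass}

For $x\in\R_+^N$ we write
$$
V(x)=\sum_i x_i,\qquad \bar x=\frac{V(x)}N,\qquad \Lambda(x)=\sum_i\varphi(x_i),
$$
and we put $m_i=\sum_jW_{i\to j}$ and $m=\max_i m_i$. A spike of neuron $i$ turns $x$ into $\Delta_ix$, where $(\Delta_ix)_i=0$ and $(\Delta_ix)_j=x_j+W_{i\to j}$ for $j\ne i$. The process $(\U(t))_{t\ge0}$ of \cite{DO} has generator
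$$
\mathcal Lf(x)=\sum_i\varphi(x_i)\big[f(\Delta_ix)-f(x)\big]-\sum_i\big[\alpha x_i+\lambda(x_i-\bar x)\big]\frac{\partial f}{\partial x_i}(x).
$$
Between spikes it follows the linear flow
$$
(\Phi_tx)_i=e^{-\alpha t}\big(e^{-\lambda t}x_i+(1-e^{-\lambda t})\bar x\big),
$$
which preserves $\R_+^N$. Summing coordinates gives
\begin{equation}
\label{balance}
V(\Phi_tx)=e^{-\alpha t}V(x),\qquad V(\Delta_ix)=V(x)+m_i-x_i.
\end{equation}

We use the standard construction of the process from its spiking times $T_k$ and the configurations $X_k$ just after them. Under $\P_u$, start from $T_0=0$ and $X_0=u$. Given the first $k$ steps, with $T_k<\infty$ and $X_k=x$, proceed as follows.
\begin{enumerate}
\item[(a)] Draw the waiting time $T_{k+1}-T_k\in(0,\infty]$, which exceeds $t$ with probability $\exp\big(-\int_0^t\Lambda(\Phi_sx)\,ds\big)$.
\item[(b)] If it is finite, let $y=\Phi_{T_{k+1}-T_k}x$; then $\Lambda(y)>0$ almost surely. Choose neuron $i$ with probability $\varphi(y_i)/\Lambda(y)$ and set $X_{k+1}=\Delta_iy$.
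\item[(c)] If it is infinite, set $T_j=\infty$ and $X_j=0$ for all $j>k$.
\end{enumerate}
Then $\U(t)=\Phi_{t-T_k}X_k$ for $T_k\le t<T_{k+1}$. We do not assume that $T_k\to\infty$; this will follow from the proof. The total number of spikes is
$$
Z=\sum_{k\ge1}\one\{T_k<\infty\}.
$$

\begin{thm}
\label{main}
Suppose that $\varphi$ is non-decreasing and
\begin{equation}
\label{dini}
\int_0^1\frac{\varphi(z)}z\,dz<\infty.
\end{equation}
Then $\P_u(Z<\infty)=1$ for all $\alpha>0$, $\lambda\ge0$ and $u\in\R_+^N$.
\end{thm}

If $\varphi(0)=0$ and $\varphi$ is differentiable at $0$, then $\varphi(z)/z$ is bounded on $(0,1]$ and \eqref{dini} holds. So Theorem \ref{main} contains the main theorem of Duarte and Ost \cite[Theorem 2.3]{DO}.

\begin{cor}
\label{corol}
In the setting of Theorem \ref{main}, $\U(t)\to0$ almost surely, and $\delta_0$ is the only invariant probability measure.
\end{cor}

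For the system without leakage we need a further assumption, which is implied by Assumptions 2.1 and 2.2 of \cite{DO}.

\begin{ass}
\label{pos}
The function $\varphi$ is continuous, $\varphi(z)>0$ for $z>0$, and $m_*:=\min_im_i>0$.
\end{ass}

Write $P_t(u,A)=\P_u(\U(t)\in A)$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$. As in \cite{DO}, {\it Harris-ergodic} means having a recurrent regeneration set; the definition is recalled in Section \ref{ergproof}.

\begin{thm}
\label{erg}
Let $\alpha=0$ and $\lambda>0$. Under Assumptions \ref{mono} and \ref{pos}, the process is Harris-ergodic on $\R_+^N\setminus\{0\}$. It has a unique invariant probability measure $\pi$ on this set, and for each $u\neq0$ the distance $\|P_t(u,\cdot)-\pi\|$ tends to $0$ exponentially fast. The total potential stays bounded away from $0$.
\end{thm}

\begin{obs}
\rm
This is \cite[Theorem 2.4]{DO} with the condition $\lambda>0$ made explicit. The proof there also needs it, since its Jacobian has a factor $\lambda^N$, and the conclusion can fail without it. Take $\alpha=\lambda=0$, $\varphi(z)=z$, $N=4$ and $W_{1\to2}=W_{2\to1}=W_{3\to4}=W_{4\to3}=1$, with all other weights zero. The process cannot leave either of the disjoint sets $\{u\ne0:u_1=u_2=0\}$ and $\{u\ne0:u_3=u_4=0\}$, so there is no common limit law.
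\end{obs}

\section{Proof of Theorem \ref{main}}
\label{mainproof}

Since $\varphi$ is non-decreasing, $\sum_i(\varphi(y_i)-\varphi(\bar y))(y_i-\bar y)\ge0$ for every $y\in\R_+^N$. As $\sum_i(y_i-\bar y)=0$, this is Chebyshev's sum inequality
\begin{equation}
\label{cheb}
\sum_i\varphi(y_i)\,y_i\ \ge\ \Lambda(y)\,\frac{V(y)}N .
\end{equation}

\begin{prop}
\label{moment}
Let $\alpha,\lambda\ge0$, $u\in\R_+^N$ and $C=\max\{V(u),Nm\}$. Then $\E_uV(X_k)\le C$ for every $k\ge0$.
\end{prop}

\begin{proof}
Condition on the first $k$ steps and on $T_{k+1}$. If $T_{k+1}<\infty$, let $y$ be as in (b). By \eqref{balance} and \eqref{cheb}, the conditional mean of $V(X_{k+1})$ is
$$
V(y)+\sum_i\frac{\varphi(y_i)}{\Lambda(y)}(m_i-y_i)
\le\Big(1-\frac1N\Big)V(y)+m
\le\Big(1-\frac1N\Big)V(X_k)+m.
$$
If $T_{k+1}=\infty$, the last bound holds because $X_{k+1}=0$. Take expectations and argue by induction, using $(1-1/N)C+m\le C$.
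\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $r>0$. If $V(x)\le r$, every coordinate of $\Phi_sx$ is at most $re^{-\alpha s}$, by \eqref{balance}. By (a) and \eqref{dini}, the waiting time from $x$ is then infinite with probability at least
$$
q(r)=\exp\Big(-N\int_0^\infty\varphi(re^{-\alpha s})\,ds\Big)
=\exp\Big(-\frac N\alpha\int_0^r\frac{\varphi(z)}z\,dz\Big)>0 .
$$
Thus $\P_u(Z=k)\ge q(r)\,\P_u(T_k<\infty,\,V(X_k)\le r)$. Proposition \ref{moment} and Markov's inequality give, for every $k$,
\begin{equation}
\label{key}
\begin{split}
\P_u(Z=\infty)&\le\P_u\big(V(X_k)>r\big)+\P_u\big(T_k<\infty,\,V(X_k)\le r\big)\\
&\le\frac Cr+\frac{\P_u(Z=k)}{q(r)} .
\end{split}
\end{equation}
The events $\{Z=k\}$ are disjoint, so their probabilities tend to $0$. Let $k\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corol}]
After the last spike, $V(\U(t))$ decays exponentially by \eqref{balance}. If $\mu$ is an invariant probability and $f$ is bounded and continuous, dominated convergence gives $\mu(f)=\int\E_uf(\U(t))\,\mu(du)\to f(0)$, so $\mu=\delta_0$. Conversely, $\delta_0$ is invariant because \eqref{dini} forces $\varphi(0)=0$.
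\end{proof}

\begin{obs}
\label{nonexpl}
\rm
The same inequality shows that $T_k\to\infty$ almost surely for every $\alpha\ge0$ and every non-decreasing $\varphi$. Let $Z_t$ count the indices $k\ge1$ with $T_k\le t$. When $V(x)\le r$, the waiting time from $x$ exceeds $t$ with probability at least $e^{-Nt\varphi(r)}$. Replacing $\{T_k<\infty\}$ by $\{T_k\le t\}$ in \eqref{key}, we get
$$
\P_u(Z_t=\infty)\le C/r+e^{Nt\varphi(r)}\,\P_u(Z_t=k),
$$
and the same two limits give $Z_t<\infty$ almost surely.
\end{obs}

\section{Proof of Theorem \ref{erg}}
\label{ergproof}

In this section $\alpha=0$, $\lambda>0$ and Assumption \ref{pos} holds. We call $K$ a {\it recurrent regeneration set} if, for some $T>0$,
\begin{enumerate}
\item[(i)] $\tau=\inf\{n\ge1:\U(nT)\in K\}$ is $\P_u$-almost surely finite for every $u\ne0$, and $\sup_{u\in K}\E_u\tau<\infty$;
\item[(ii)] there are $c>0$ and a probability measure $\nu$ such that $P_T(u,\cdot)\ge c\,\nu$ for all $u\in K$.
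\end{enumerate}
Requiring the returns to occur at multiples of $T$ only strengthens the definition in \cite{DO}.

Let $H=\{x\in\R_+^N:V(x)\ge m_*\}$. By \eqref{balance}, the flow preserves $V$ and every spike leads into $H$. So the process never leaves $H$, and $V(\U(t))\ge\min\{V(u),m_*\}$ at all times. Since $\Lambda(x)\ge\varphi(\bar x)$, we also have
\begin{equation}
\label{enter}
\P_u(\U(t)\notin H)\le\P_u(T_1>t)\le e^{-t\varphi(\bar u)} .
\end{equation}

Recurrence will follow from a second use of \eqref{cheb}.

\begin{prop}
\label{drift}
There are $a>0$ and $b\ge m_*$ such that, for all $t\ge0$,
$$
P_tV\le e^{-at}V+(1-e^{-at})\,b\quad\text{on }\R_+^N.
$$
\end{prop}

\begin{proof}
Put $a=\varphi(2m)/(2N)$ and $b=2Nm+Nm\varphi(2Nm)/a$. By \eqref{balance} and \eqref{cheb}, $\mathcal LV(x)\le\Lambda(x)(m-\bar x)$. If $\bar x\ge2m$, this is at most $-\varphi(2m)\bar x/2=-aV(x)$. Otherwise $V(x)<2Nm$, and it is at most $Nm\varphi(2Nm)=a(b-2Nm)$. In both cases $\mathcal LV(x)\le a(b-V(x))$.

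Up to time $T_n$ the total potential is at most $V(u)+nm$, so the rates are bounded and Dynkin's formula yields
$$
\E_u\big[e^{a(t\wedge T_n)}V(\U(t\wedge T_n))\big]\le V(u)+b(e^{at}-1).
$$
Let $n\to\infty$, using Remark \ref{nonexpl} and Fatou's lemma.
\end{proof}

For (ii) we follow \cite{DO} in letting the neurons $1,\dots,N$ spike in quick succession. It is enough to differentiate the resulting configuration at one point.

\begin{prop}
\label{doeblin}
Every non-empty compact set $K\subset H$ satisfies {\rm(ii)} for some $T>0$.
\end{prop}

\begin{proof}
For $u,s\in\R^N$ and $t\in\R$, put $s_0=t-(s_1+\dots+s_N)$ and
$$
x^0=u,\qquad x^k=\Delta_k\Phi_{s_{k-1}}x^{k-1}\quad(1\le k\le N),\qquad G(u,s,t)=\Phi_{s_N}x^N .
$$
Here $\Phi$ and $\Delta_k$ are extended to all real arguments by their formulas, so $G$ is smooth. Let $S_t=\{s\in\R^N:s_0,s_1,\dots,s_N>0\}$. Keep only the trajectories whose spikes in $[0,t]$ are exactly those of $1,\dots,N$, in this order. By (a) and (b), for $u\in H$ and Borel $A$,
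\begin{equation}
\label{round}
P_t(u,A)\ge\int_{S_t}\one_A\big(G(u,s,t)\big)\,\rho_t(u,s)\,ds,
\end{equation}
where
$$
\rho_t(u,s)=\prod_{k=1}^N\varphi\big((\Phi_{s_{k-1}}x^{k-1})_k\big)\,
\exp\Big(-\sum_{k=0}^N\int_0^{s_k}\Lambda(\Phi_zx^k)\,dz\Big).
$$
We have changed variables from $(s_0,\dots,s_{N-1})$ to $(s_1,\dots,s_N)$, which preserves volume. The function $\rho_t$ is continuous on $H\times S_t$. It is positive there, because $(\Phi_zx)_i\ge(1-e^{-\lambda z})\bar x>0$ for $x\in H$ and $z>0$.

\smallskip
{\it Step 1: the Jacobian.} When all the waiting times vanish, the resets erase the initial configuration: $G(u,0,0)=v$ for every $u$, where $v_i=\sum_{j>i}W_{j\to i}$. Note that $v\in H$. Now differentiate at $(v,0,0)$. Increasing $s_k$ moves $x^k$ with velocity $\lambda(\overline{x^k}-x^k_i)$ in coordinate $i$, and the later resets erase the coordinates $i>k$. In particular $s_0$ contributes nothing, and
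$$
\frac{\partial G_i}{\partial s_k}(v,0,0)=\lambda\big(\overline{x^k}-x^k_i\big)\,\one\{i\le k\},\qquad 1\le i,k\le N.
$$
This matrix is triangular. Since $x^k_k=0$ and $x^k\in H$, its diagonal entries are at least $\lambda m_*/N>0$. By continuity, we may fix $t^*>0$ and $s^*\in S_{t^*}$ such that $D_sG(v,s^*,t^*)$ is invertible.

\smallskip
{\it Step 2: starting near $v$.} Apply the inverse function theorem to $(u,s)\mapsto(u,G(u,s,t^*))$ at $(v,s^*)$. It gives closed balls $O$ and $B$ of positive radius, with $O$ centred at $v$, and a smooth local inverse $(u,y)\mapsto(u,\sigma(u,y))$ on a neighbourhood of $O\times B$, with $\sigma(u,y)\in S_{t^*}$. Substituting $s=\sigma(u,y)$ in \eqref{round}, we find for $u\in O\cap H$
$$
P_{t^*}(u,A)\ge\int_{A\cap B}\rho_{t^*}\big(u,\sigma(u,y)\big)\,\big|\det D_y\sigma(u,y)\big|\,dy\ge c_1\,\mathrm{Leb}(A\cap B).
$$
Here $c_1>0$ is the minimum of the continuous positive integrand on the compact set $(O\cap H)\times B$.

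\smallskip
{\it Step 3: starting in $K$.} Since $G(\cdot,0,0)\equiv v$, uniform continuity on compact sets gives $\varepsilon>0$ such that $G(u,s,\varepsilon)\in O\cap H$ for all $u\in K$ and $s\in S_\varepsilon$. Restrict the integral in \eqref{round} to a fixed closed ball inside $S_\varepsilon$. On this ball $\rho_\varepsilon$ has a positive lower bound, uniformly in $u\in K$. Hence $P_\varepsilon(u,O\cap H)\ge c_2>0$ on $K$, and the Markov property gives
$$
P_{\varepsilon+t^*}(u,A)\ge c_1c_2\,\mathrm{Leb}(A\cap B),\qquad u\in K.
$$
This is (ii), with $\nu$ the uniform law on $B$.
\end{proof}

We conclude with Harris' theorem, in the following form \cite[Theorem 1.2]{HM}. Let $P$ be a Markov kernel and $V\ge0$ a finite measurable function with $PV\le\gamma V+L$, where $0<\gamma<1$ and $L\ge0$. Suppose that $P(x,\cdot)\ge c\,\nu$ on $\{V\le R\}$, for some $c>0$, some probability $\nu$ and some $R>2L/(1-\gamma)$. Then $P$ has a unique invariant probability $\pi$, and there are $D<\infty$ and $\theta\in(0,1)$ such that $\|P^n(x,\cdot)-\pi\|\le D\theta^n(1+V(x))$ for all $x$ and $n$.

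\begin{proof}[Proof of Theorem \ref{erg}]
Let $K=\{x\in H:V(x)\le3b\}$. Take $T$ from Proposition \ref{doeblin}, so that (ii) holds, and put $\gamma=e^{-aT}$ and $\eta=2b(1-\gamma)$. Proposition \ref{drift} gives $P_TV\le V-\eta$ on $H\setminus K$. Summing this inequality along the chain $\U(nT)$ over $1\le n<\tau$ gives
$$
\E_u\tau\le1+\frac{P_TV(u)}\eta\le1+\frac{V(u)+b}\eta,\qquad u\in H.
$$
Together with \eqref{enter}, this proves (i).

Harris' theorem applies to $P_T$ on $H$, with $L=(1-\gamma)b$ and $R=3b$. For every $t$ the measure $\pi P_t$ is invariant for $P_T$, so it equals $\pi$. Thus $\pi$ is invariant for the process, and $\|P_t(x,\cdot)-\pi\|$ is non-increasing in $t$. For $u\ne0$, the Markov property at time $t$, \eqref{enter} and Proposition \ref{drift} now give
$$
\|P_{2t}(u,\cdot)-\pi\|\le e^{-t\varphi(\bar u)}+D\,\theta^{\lfloor t/T\rfloor}\big(1+V(u)+b\big).
$$
This is the stated convergence. It also implies that $\pi$ is the only invariant probability on $\R_+^N\setminus\{0\}$.
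\end{proof}

\section{Final discussion}
\label{disc}

The arguments closest to Section \ref{mainproof} are those of Duarte and Ost \cite[Section 3]{DO} and of Robert and Touboul \cite[Proposition 1 and Theorem 1]{RT}. The use of the total potential and the lower bound $q(r)$ come from these papers, and condition \eqref{dini} is that of \cite{RT}. Our contribution is to combine Proposition \ref{moment} with \eqref{key}. This replaces three steps of \cite{DO}: the Poisson domination that excludes explosion, the hitting time estimate obtained from the generator and a stopped martingale, and the Borel--Cantelli argument at successive return times. We only ever condition at a fixed index $k$. Of the flow we use only that it preserves positivity and multiplies $V$ by $e^{-\alpha t}$.

Altamirano, Cortez, Jonckheere and Leskel\"a \cite[Theorem 3.1]{ACJL} prove that the potentials tend to zero in a related model with linear rates and no electrical synapses. They combine the convergence of an exponential submartingale with a differential inequality for the mean total potential. The latter rests on $\sum_ix_i^2\ge V(x)^2/N$, which is the linear case of \eqref{cheb}. They also describe the jump chain with convention (c), although their proof runs in continuous time. Coregliano \cite{Cor} characterizes extinction through the jump chain when each neuron decays separately, which again excludes electrical synapses. Spikes of neurons with high potential are also exploited by Laxa \cite{Laxa}, in a study of metastability.

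Condition \eqref{dini} cannot be weakened when $\alpha>0$, $m_*>0$ and $u\ne0$, for the reason given in \cite[Lemma 1]{RT}. If the integral diverges, the bound $\Lambda(\Phi_sx)\ge\varphi(\bar xe^{-\alpha s})$ makes the waiting time from any $x\ne0$ finite. Every spike leaves a non-null configuration, so $Z=\infty$ almost surely.

Section \ref{ergproof} keeps the strategy of \cite{DO}, including the ordered round of spikes, the point $v$ and the triangular Jacobian. An early abstract of that paper also announced an exponential rate. The saving is that the inductive expansions with remainders and the auxiliary differential equation are replaced by one derivative and the inverse function theorem. Local inversion with the starting point as a parameter is taken from Bena\"im, Le Borgne, Malrieu and Zitt \cite[Section 6.2]{BLMZ}. Checking the rank at zero waiting times and extending it by continuity appears in L\"ocherbach \cite{Loc}.

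\end{document}
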